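# Justifying Live Loops of Component-Unary Programs in Almost-Linear Time per Branch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drescher and Walsh use dominators to propagate unfounded sets backwards, at linear cost per call. We ask what such inference costs over a whole branch of the search. For unary programs of size $m$, exact backward loop inference and exact well-founded justification need time $m^{2-o(1)}$ under the orthogonal vectors conjecture. Exact inference on *live* loops only, those not yet broken by false bodies, still needs $m^{3/2-o(1)}$ under the online matrix-vector conjecture. Yet a propagator of intermediate strength is almost linear. For component-unary programs, we give a sound randomised propagator that draws every backward loop consequence of every live loop and, with high probability, takes total time $m^{1+o(1)}$ on an adaptively chosen branch. The same method maintains the strong articulation points of a digraph with $n$ nodes and $m\ge n$ edges under edge deletions in randomised total time $m^{1+o(1)}$, improving on $O(mn\log n)$.

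## 1 Introduction

An answer set programming (ASP) solver calls its propagators after every decision, so their cost is naturally measured over a branch of the search tree. Well-founded negation (WFN) falsifies sets of atoms that have lost all external support. Well-founded justification (WFJ) reasons backwards and enforces the last external support of a set that contains a true atom. Drescher and Walsh [7] approximate WFJ by dominators in a flowgraph, and add an analogous rule for atoms, well-founded domination (WFD). Restricted to loops, the two rules are called backward loop inference (BL) and loop domination (LD). Their method is aimed at component-unary programs, which include the usual encoding of reachability.

One call of that method takes linear time, as does one call of WFN. Over a branch the picture changes. On component-unary programs, WFN amounts to reachability under edge deletions, which takes almost-linear total time [2]. Maintaining a dominator tree is conditionally quadratic on sparse graphs [8]. A solver, however, needs only the forced literals and not the tree. How much backward inference can it have at the amortised price of WFN?

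We show that BL, LD, WFJ and WFD are all conditionally quadratic, even on unary programs. The proof for BL and LD uses loops that the current assignment has already broken, which suggests keeping only the live loops. Deriving exactly their consequences is conditionally superlinear too. Our main result, Theorem 4, avoids both bounds by allowing some further sound inferences. On component-unary programs, a randomised propagator covers BL on all live loops, and LD on live loops for atoms of the loop's component, in total time $m^{1+o(1)}$. It maintains a decomposition that records only part of the dominator relation, but enough to locate every strongly connected set with a single entry.

## 2 Preliminaries

**Programs.** We consider normal logic programs $\Pi$. The size of $\Pi$ is its number of atom occurrences. An atom *depends* on the positive body atoms of its rules. A *loop* is a non-empty set of atoms that is strongly connected under this relation, singletons included. A *component* is a maximal loop. A program is *unary* if each rule has at most one positive body atom, and *component-unary* if each rule has at most one positive body atom in the component of its head.

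An assignment $\mathbf A$ is a set of literals $\mathbf Tx$ and $\mathbf Fx$ over atoms and bodies. UP denotes unit propagation on the completion. The external support $ES(U)$ of a set of atoms $U$ consists of the bodies of the rules with head in $U$ and no positive body atom in $U$. Let $ES_{\mathbf A}(U)$ be its non-false members. The inference rules of [7, 10] are as follows.

- WFN: if $ES_{\mathbf A}(U)=\emptyset$, all atoms of $U$ are false.
- WFJ: if $U$ contains a true atom and $ES_{\mathbf A}(U)=\{\beta\}$, then $\beta$ is true.
- WFD: if $U$ contains a true atom and $p$ occurs positively in every member of $ES_{\mathbf A}(U)$, then $p$ is true.

BL and LD are WFJ and WFD for loops $U$.

**Definition 1.** A loop is *live* if it is a loop of the rules whose bodies are not false. *Live BL* and *live LD* are WFJ and WFD for live loops.

**Example 1.** Let $x,y,z,e$ be freely chosen, and consider
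$$a\leftarrow not\ x\qquad b\leftarrow a, not\ y\qquad c\leftarrow a, not\ z\qquad d\leftarrow b\qquad d\leftarrow c\qquad a\leftarrow d, not\ e.$$
From $\mathbf Td$, live BL derives $\mathbf T\{not\ x\}$ using the loop $\{a,b,c,d\}$. If $e$ is already true, this loop is not live. BL then still applies, but live BL does not.

A *branch* is a sequence of decision literals, ending at the latest with the first conflict. After each decision a *propagator* extends the assignment. It is *sound* if its conclusions hold in every answer set that agrees with the decisions. Branches are *adaptive*: a decision may depend on all earlier outputs, though not on the propagator's internal state or running time. All time bounds include preprocessing. "With high probability" means with probability $1-m^{-k}$ for any chosen constant $k$.

**Flowgraphs.** A *flowgraph* is a directed multigraph with a source $s$ that reaches every node and has no incoming edge. A node $x$ *dominates* $v\ne x$ if it lies on every path from $s$ to $v$. The last such node is the *immediate dominator* of $v$, and is its parent in the *dominator tree*. If $x$ dominates $r$, let $U(r,x)$ be the set of nodes that reach $r$ avoiding $x$. This set contains $r$, and every edge entering it has tail $x$. A *source component* of a digraph is a strongly connected component that no edge enters.

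We use two deterministic data structures of van den Brand et al.

**Fact 1** ([2, Theorem 1.8 and Corollary 1.9]). *The strongly connected components of a digraph with $m$ edges, and the nodes reachable from a fixed node, can be maintained explicitly under edge deletions in total time $m^{1+o(1)}$.*

**Fact 2** ([2, Definition 5.2 and Theorem 5.4]). *Consider an undirected graph of size at most $m^{O(1)}$, with edge weights $\ell_e>0$, a node vector $g$ summing to zero, and node potentials $z$, all numbers having $O(\log m)$ bits. Put $\|d\|=\sum_{e=uv}\ell_e|d_u-d_v|$ and fix $\varepsilon>0$. For some $\alpha=m^{o(1)}$, a data structure supports edge insertions and deletions, transfers between two entries of $g$, queries of $z$, and toggles, each in amortised time $m^{o(1)}$.*

*After each update it holds an implicit node set $C$. It returns $\gamma=g\cdot 1_C$ and a number $\Lambda\ge\|1_C\|$ with*
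$$\gamma/\Lambda\le\alpha^{-1}\min_{\|d\|>0}\ g\cdot d/\|d\|.$$
*A toggle adds $\theta 1_C$ to $z$, up to a common shift, for a given $0<\theta\le1/\Lambda$. It returns a set of edges that includes every $e=uv$ for which $\ell_e(z_u-z_v)$ has changed by at least $\varepsilon$ since $e$ was inserted or last returned. In total, $t$ toggles return at most $m^{o(1)}t/\varepsilon$ edges.*

## 3 The Cost of Exact Inference

We represent a flowgraph with source $\top$ by a unary program. Each edge $e=(u,v)$ contributes
$$v\leftarrow u,\ not\ \mathit{off}_e\qquad \mathit{off}_e\leftarrow not\ \mathit{on}_e\qquad \mathit{on}_e\leftarrow not\ \mathit{off}_e,$$
where $u$ is omitted if $u=\top$. An answer set selects a set of edges and makes exactly the reachable nodes true. To *switch off* $e$ is to decide $\mathbf T\mathit{off}_e$.

The orthogonal vectors problem asks, given non-empty sets $a_1,\dots,a_n,b_1,\dots,b_n\subseteq\{1,\dots,d\}$, whether some $a_i$ and $b_j$ are disjoint. It is conjectured to have no algorithm with running time $n^{2-\varepsilon}d^{O(1)}$ [17].

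**Theorem 1.** *Let $0<\varepsilon\le1$. Suppose a sound propagator reaches a fixpoint of UP and at least one of BL, LD, WFJ and WFD, and takes time $O(m^{2-\varepsilon})$ per branch on unary programs. Then orthogonal vectors can be solved in time $O((nd)^{2-\varepsilon})$.*

*Proof.* Take a path $\top,v_1,\dots,v_{n+1},h$. Add the edges $(v_i,k)$ for $k\in a_i$, the edges $(h,k)$ for all $k\le d$, and the edges $(k,t_j)$ for $k\in b_j$. Add further edges in both directions between $h$ and every other non-source node, and switch these off first. The program has size $O(nd)$, and every set of non-source nodes containing $h$ is a loop.

Decide $\mathbf Tt_j$ for all $j$. For $i=1,\dots,n$, inspect whether $v_{i+1}$ is true, and then switch off the edges $(v_i,k)$.

If $a_i\cap b_j=\emptyset$, then at the $i$-th inspection the set $U$ of nodes dominated by $v_{i+1}$ contains $t_j$ and $h$. LD on $U$ gives $\mathbf Tv_{i+1}$. So does BL on $U\cup\{v_{i+1}\}$, followed by UP. If $a_i$ meets every $b_j$, all $t_j$ are reachable without $v_{i+1}$, and a sound propagator cannot derive $\mathbf Tv_{i+1}$. ∎

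The online matrix-vector problem is to multiply a Boolean $n\times n$ matrix by $n$ vectors, giving each product before the next vector arrives. It is conjectured to have no algorithm with running time $O(n^{3-\varepsilon})$ [11].

**Theorem 2.** *Let $0<\varepsilon\le1/2$. Suppose a propagator applies only UP, WFN, live BL and live LD, reaches a fixpoint of UP and live BL, and takes time $O(m^{3/2-\varepsilon})$ per branch on unary programs. Then the online matrix-vector problem can be solved in time $O(n^{3-2\varepsilon/3})$.*

*Proof.* Given a $k\times k$ matrix $M$, take a path $h_0,\dots,h_k$ with a *shortcut* $(\top,h_i)$ for every $i\ge0$. Join $h_k$ to two nodes $g,g'$, and join both to all nodes $q_i,a_i,b_i$, where $1\le i\le k$. For $1\le i,j\le k$, add $(q_i,a_j)$ and $(b_j,h_i)$, and add $(a_i,b_j)$ if $M_{ij}=1$.

In rounds $i=k,\dots,1$ we receive vectors $u,v$. We switch off $(q_i,a_j)$ where $u_j=0$ and $(b_j,h_i)$ where $v_j=0$, decide $\mathbf Tq_i$, and switch off the shortcut to $h_i$. If $h_i$ is now true, we stop. Otherwise we switch off the remaining edges $(q_i,a_j)$ and $(b_j,h_i)$.

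If $u^TMv=1$, the nodes that reach $h_i$ without the edge $(h_{i-1},h_i)$ form a live loop. It contains $q_i$ and is supported by that edge alone, so $\mathbf Th_i$ is derived.

Conversely, while the only true nodes are $q_i,\dots,q_k$, neither UP nor a singleton loop makes a node or an edge body true, since each $q_j$ has the supports $g$ and $g'$. A larger live loop with a true node contains $q_i$ and some $h_l$ with $1\le l\le i$. Take $l$ minimal. If $h_l$ still has its shortcut, the loop has two supports with no common positive atom. An inference therefore requires $l=i$, and then the loop contains a path $q_i,a_j,b_{j'},h_i$. Hence we stop exactly at the first round with $u^TMv=1$. A run costs $O(k^{3-2\varepsilon})$.

We finish with the usual block argument [11, 16]. Cut an $n\times n$ matrix into blocks of side $k=n^{1/3}$, and keep one run per block. For each arriving vector, query every block, with $u$ indicating the rows whose output is not yet known to be 1. On a positive answer, multiply by that block directly. Restart a run after a positive answer or after $k$ rounds. There are at most $n^2$ positive answers, and so $O((n/k)^3+n^2)=O(n^2)$ runs. ∎

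Both reductions extend to randomised propagators by repetition and majority vote. They leave room for a propagator that derives all consequences of live loops together with *some* further consequences of WFJ and WFD.

## 4 Single-Entry Loops in a Flowgraph

We first isolate the graph structure behind live BL and live LD.

**Definition 2.** A *single-entry loop* of a flowgraph is a strongly connected set $U$, not containing the source, whose entering edges all have the same tail. This tail is its *entry*.

A node dominates some node exactly if it is an entry: take a source component of the subgraph it dominates. We locate single-entry loops by taking the flowgraph apart.

**Definition 3.** Let $D$ be a non-empty set of non-source nodes of a flowgraph $H$, whose entering edges all have the tail $y$. The flowgraph $H|D$ has the nodes $D\cup\{y\}$, the source $y$, and the edges with head in $D$. The flowgraph $H/D$ has the nodes outside $D$ and the remaining edges, with tails in $D$ replaced by $y$. We say that $D$ is *contracted* into $y$. A *split* replaces $H$ by these two graphs, where $y$ is not the source of $H$. A *decomposition* of $G$ is the result of a sequence of splits.

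The non-source nodes of a graph in a decomposition form a *region* $R$. We write $H_R$ for the graph and $\rho_R$ for its source, the *root* of $R$. Regions partition the non-source nodes of $G$. Calling $\rho_R$ the *parent* of the nodes of $R$ defines a tree, and splits preserve its ancestor relation. Edges keep their identity when their tails change. A decomposition is *flat* if in each $H_R$ only the root dominates anything.

Every path from the source of $H$ to a node $v$ contains the nodes of a source-to-$v$ path in $H|D$ if $v\in D$, and in $H/D$ otherwise. We call this *projection*. Conversely, paths of $H/D$ lift to $H$ by adding nodes of $D$. Contraction thus preserves domination among the remaining nodes.

**Lemma 1.** *In a flat decomposition of $G$, the following hold.*

1. *$\rho_R$ dominates every node of $R$ in $G$.*
2. *The single-entry loops $U$ of $G$ correspond one-to-one to those source components $C$ of the graphs $H_R-\rho_R$ whose entering edges in $H_R$ have a common tail in $G$. The sets $U$ and $C$ have the same entering edges, $C\subseteq U$, and every node of $U\setminus C$ has an ancestor in $C$.*

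*Proof.* Part 1 follows by projection.

For part 2, let $U$ be a single-entry loop with entering edges $F$. We follow $U$ through the splits, starting with $C=U$. The invariant is that $C$ is a single-entry loop with entering edges $F$ in one of the current graphs, and that every node of $U\setminus C$ has an ancestor in $C$. Let $t$ be the current entry, and split that graph at $D$ and $y$. If $y\in C$ then $t\notin D$, because $t$ dominates $y$ and $y$ dominates $D$.

- If $C\subseteq D$, keep $C$ in $H|D$.
- If $C\cap D=\emptyset$, keep $C$ in $H/D$. Its entry changes only if $t\in D$, and then becomes $y\notin C$.
- Otherwise an edge inside $C$ enters $D$, so $y\in C$ and $t\notin D\cup\{y\}$. No edge of $F$ touches $D$. The set $C\setminus D$ is strongly connected in $H/D$ and has entering edges $F$. The nodes of $C\cap D$ receive the parent $y$.

In the end, flatness forces $t=\rho_R$, so $C$ is a source component of $H_R-\rho_R$.

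Conversely, start from such a component and undo the splits. The set needs to change only when we undo the contraction of some $D$ into a node $y\in C$. In that case add the nodes of $D$ that reach $C$ through $D$. They are reachable from $y$ through added nodes, and their predecessors are $y$ or added nodes. Strong connectivity and the entering edges are therefore preserved.

The two maps are inverse, because a strongly connected set is determined by its non-empty set $F$ of entering edges. It consists of the nodes that reach a head of $F$ without using $F$. ∎

Splitting a flowgraph bottom-up along its dominator tree gives its *derived graphs* [9]. Each set of siblings becomes a region, rooted at their immediate dominator. A tail other than that root is replaced by the sibling that equals or dominates it. Derived graphs are flat by projection, and can be computed in near-linear time.

Splits remain valid when an edge is deleted, provided all nodes stay reachable. We define the *canonical decomposition* accordingly. It starts as the derived graphs of $G$. After a deletion, the one graph that contained the edge is replaced by its derived graphs. It depends only on the sequence of deletions. Parents in it need not be immediate dominators in $G$, because contractions are never undone.

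**Example 2.** Join each head in Example 1 to its positive body atom, or to $\top$, by an incoming edge. The regions are $\{a\}$ with root $\top$ and $\{b,c,d\}$ with root $a$. The single-entry loop $\{a,b,c,d\}$ corresponds to the source component $\{a\}$. Deleting $(c,d)$ splits off the region $\{d\}$ with root $b$.

## 5 Watching Dominators

To maintain the canonical decomposition, we must notice new dominators without searching for them after each deletion. We keep fractional cuts for this purpose. Throughout, $m$ is sufficiently large, $N=m^2$, $\xi=N^{-10}$, and $a^+=\max(a,0)$.

### 5.1 Systems of Inequalities

A *system* has real variables $z_i$ with costs $|c_i|\le N^4$. Its constraints are the bounds $0\le z_i\le1$ and any number of inequalities $z_i\le z_j$ or $z_i\le0$. The *slack* $\sigma_e(z)$ of a constraint $e$ is its right side minus its left side. A system starts empty and undergoes at most $N$ *updates* of the following kinds:

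- creating a variable, with value $0$ or with the value of an existing variable;
- deleting a variable or a non-bound constraint, or changing a cost;
- inserting a constraint that is satisfied, or is violated by no more than some constraint has been before.

Every inserted or deleted constraint counts as an update. Let $u$ be the number of updates so far, and $I$ the net change that they have made to $c\cdot z$. The next lemma adapts the potential method of [2]. What matters is that the error in part 3 counts only constraints whose slack decreases.

**Lemma 2.** *There is a deterministic procedure, settling, that moves $z$ between updates so that the following hold.*

1. *At all times, $\sigma_e(z)\ge-\xi$ and $c\cdot z\le I+O(u\log m)$. The time spent so far is at most $(u+|I-c\cdot z|)\,m^{o(1)}$.*
2. *Estimates $\hat\sigma_e$ with $0.9\,\sigma_e(z)\le\hat\sigma_e\le1.1(\sigma_e(z)^++2\xi)$ are maintained explicitly.*
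3. *After settling, let $z'$ be any point and $\delta_e=\sigma_e(z')-\sigma_e(z)$. If $k$ constraints have $\delta_e<0$, and $z'$ satisfies these, then*
$$c\cdot(z-z')+\sum_{\delta_e>0}\frac{\delta_e}{2\sigma_e(z)^++4\xi}\le2k.$$

*Proof.* Let $p_e$ be $\sigma_e(z)$ plus the amount by which $e$ was violated when inserted. With $\eta=N^{-17}$, define
$$\psi(p)=\begin{cases}-\ln(\eta+p)&p\ge0,\\-\ln\eta-p/\eta&p<0,\end{cases}\qquad\Phi=c\cdot z+\sum_e\psi(p_e).$$
Put $\lambda_e=-\psi'(p_e)=1/(\eta+p_e^+)$.

Apply Fact 2 with a node per variable, a reference node for constants, and an edge per constraint. Values are read relative to the reference node, with a fixed offset for each newly created variable. Let $\kappa=1/(4\alpha)$ and $\varepsilon=\kappa/10$. Whenever an edge is inserted or returned, set $\ell_e$ to $\lambda_e$. As $1/\lambda_e$ changes by no more than $p_e$ does, we always have $|\ell_e-\lambda_e|\le\kappa\ell_e/4$. This leaves room for rounding to $O(\log m)$ bits. Maintain $g=c-\sum_e\ell_e\nabla\sigma_e$, balanced at the reference node.

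To settle, toggle with $\theta=\kappa/(8\Lambda)$ as long as $\gamma/\Lambda\le-\kappa$. Such a step $d$ has $\|d\|\le h:=\kappa/8$ and $g\cdot d\le-\kappa h$. Replacing $g$ by $\nabla\Phi$ costs at most $\kappa h/4$. For $\lambda_e|\delta|\le1/4$ we have $\psi(p_e+\delta)\le\psi(p_e)-\lambda_e\delta+(\lambda_e\delta)^2$, so the second-order terms sum to at most $2h^2=\kappa h/4$. Each toggle thus lowers $\Phi$ by at least $\kappa^2/16$.

While all variables lie in $[-2,3]$, an update raises $\Phi$ by $O(N^4)$, we have $c\cdot z\ge-O(N^5)$, and every $\psi(p_e)\ge-O(1)$. Hence every $\psi(p_e)$ is $O(N^5)$, which gives $p_e\ge-\xi/N$. A toggle changes $p_e$ by at most $(\eta+p_e^+)/4$, so it cannot take a variable out of that range. By induction, the $t$-th inserted constraint is never violated by more than $t\xi/N\le\xi$.

An update raises $\sum_e\psi(p_e)$ by $O(\log m)$, and this sum is at least $-O(u)$. After $t$ toggles we therefore have
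$$0\le t\kappa^2/16\le I-c\cdot z+O(u\log m).$$
With Fact 2 this proves part 1. Part 2 holds with $\hat\sigma_e=1/\ell_e$.

When settling stops, $g\cdot d\ge-\|d\|/4$ for all $d$. For $d=z'-z$ this reads
$$c\cdot(z'-z)\ge\sum_e\ell_e(\delta_e-|\delta_e|/4).$$
If $\delta_e<0$, then $|\delta_e|\le\sigma_e(z)\le p_e$, so the term is at least $-2$. If $\delta_e>0$, the term is at least $\delta_e/(2\sigma_e(z)^++4\xi)$. ∎

### 5.2 Cut Systems

Let $J$ be a flowgraph with source $s$. Its other nodes have weights $w(v)$, at least their in-degrees, with sum $w(J)\le m$. The graph undergoes edge deletions that keep all nodes reachable, and contractions into non-source nodes. A *domain* $Y$ is a set of non-source nodes. Nodes may be added to it, and leave it only by contraction. Let $\bar w(Y)$ be the total weight ever added.

The *cut system* of $Y$ has a variable $y_v$ for each $v\in Y$. It has a variable $o_v$ for each node that is in $Y$ or has been the tail of an edge into $Y$. Missing variables are read as $0$. We require $o_s\le0$, $y_v\le o_v$, and $y_v\le o_t$ for each edge $(t,v)$ with $v\in Y$. The *gap* of $v$ is $o_v-y_v$, and $\mathrm{cut}(z)$ is the sum of all gaps.

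To make contraction cheap, edge constraints are imposed indirectly. Each $o_t$ has a forest of auxiliary variables of cost zero, consisting of perfect binary trees of distinct heights. Each auxiliary variable is at most its parent, and each tree root is at most $o_t$. An edge $(t,v)$ has its own leaf, and $y_v$ is at most that leaf. It is thus represented by a *chain* of $O(\log m)$ constraints. Two trees of equal height are joined under a new variable that copies the larger of their roots.

The changes to $Y$ and $J$ are handled as follows.

- Adding a node to $Y$ creates the missing $y$- and $o$-variables and leaves with value $0$.
- Deleting an edge $(t,v)$ removes the constraint between $y_v$ and its leaf.
- To contract $D$ into $x$, first delete all edges with head in $D$ except a spanning tree rooted at $x$. Then contract the nodes $v\in D$ from the top down, so that each has one incoming edge, from $x$. Delete $y_v$. If only one of $o_x,o_v$ exists, it serves as $o_x$. If both exist, keep the larger, and attach $y_x$ and both forests to it.

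All these updates are admissible, and there are $O(\bar w(Y)\log m)$ of them. We settle after each change.

We write $\lesssim$ for inequalities that hold up to $O(N\xi)$. Such errors remain $o(1)$ when multiplied by a cost and summed over all updates. Contracting $v$ into $x$ changes $\mathrm{cut}(z)$ by $y_v-\min(o_x,o_v)\lesssim0$ if both variables exist, and no other change affects it. Adding constraints along a simple path $v_0,\dots,v_k$ of $J$ gives
$$y_{v_k}\lesssim o_{v_0}+\sum_{0<i<k}(o_{v_i}-y_{v_i}).\tag{1}$$

Our first use of cut systems finds the dominators of one node.

**Lemma 3 (watcher).** *Given a node $r$ and a domain $Y$, one can, until $r$ is contracted, report dominators of $r$ so that every dominator $x\ne s$ with $U(r,x)\subseteq Y$ is reported. The total time is $(1+\bar w(Y))\,m^{o(1)}$, if the watcher is told only of changes that affect its system.*

*Proof.* Use the objective $c\cdot z=N^3(\mathrm{cut}(z)-y_r)$. Report $x$ whenever the estimate of its gap is set to at least $1/(10N)$. A report for a node that is later contracted passes to the node that absorbs it.

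We have $I\le1$. By (1) for a path from $s$ to $r$, we also have $c\cdot z\ge-1$. Lemma 2 gives the time bound and $c\cdot z=O(N\log m)$.

If $x$ does not dominate $r$, apply (1) to a path on which $x$ is not an inner node. This gives $N^3(o_x-y_x)\le c\cdot z+1$, so $x$ is not reported.

Now let $x\ne s$ dominate $r$, with $U=U(r,x)\subseteq Y$. Let $z'$ be $1$ on $y_v$ for $v\in U$, and on $o_v$ and its forest for $v\in U\cup\{x\}$. Let it be $0$ elsewhere. This point is feasible, has cost $0$, and gives $x$ the gap $1$. If the current gap of $x$ is $\sigma<1$, part 3 of Lemma 2 yields
$$\frac{1-\sigma}{2\sigma^++4\xi}\le2N+1.$$
So the gap is at least $1/(5N)$, and $x$ is reported. ∎

We cannot give the whole graph to many watchers. The next lemma shrinks the domain for a group of nodes, in the manner of the static algorithms in [5, 13].

**Lemma 4 (filter).** *Given a non-empty set $S$ of nodes, an integer $1\le\Delta\le2m$ and a domain $Y$, one can maintain a domain $X\subseteq Y$ such that:*

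1. *$\bar w(X)\le60\Delta|S|+\bar w(Y)/4$;*
2. *if $r\in S$ has the immediate dominator $x\ne s$, and $U(r,x)\subseteq Y$ has weight at most $\Delta$, then $U(r,x)\subseteq X$.*

*The total time, counted as in Lemma 3, is $(\bar w(Y)+\Delta|S|)\,m^{o(1)}$.*

*Proof.* Let $K$ be a large constant times $\log^2m$, and use the objective
$$c\cdot z=4K\Delta\Big(\mathrm{cut}(z)-2\sum_{r\in S}y_r\Big)+K\sum_{v\in Y\setminus X}w(v)\,y_v.$$
Whenever the estimate of some $y_v$ with $v\in Y\setminus X$ is at least $1/2$, add $v$ to $X$, change its cost accordingly, and settle again.

Adding $v$ to $X$ lowers $c\cdot z$ by at least $0.4Kw(v)$. Apart from errors, an update raises $c\cdot z$ only when a member of $S$ is contracted, and then by at most $8K\Delta$. Hence
$$I\le12K\Delta|S|-0.4K\bar w(X),\qquad c\cdot z\ge-12K\Delta|S|.$$
Lemma 2 now gives the time bound and
$$0.4K\bar w(X)\le24K\Delta|S|+O(\bar w(Y)\log^2m).$$
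This proves part 1.

For part 2, put $U=U(r,x)$ and $\mu=\min_{v\in U}y_v$. It suffices to show that $\mu\ge3/4$ after settling, so suppose otherwise. Obtain $z'$ by raising the following variables to $1$, where they are smaller: $y_v$ and $o_v$ for $v\in U$, the variable $o_x$, and the chains of all edges with head in $U$. A slack decreases only if the left side is raised, and then the right side is at least $1$ in $z'$. There are $O(\Delta\log m)$ such constraints. Lemma 2 gives $c\cdot(z-z')=O(\Delta\log m)$.

Put $A=\sum_{v\in U}(o_v-y_v)+2(1-y_r)$. Since $x$ is the immediate dominator, Menger's theorem gives either an edge $(x,r)$ or two internally disjoint paths from $x$ to $r$. Their inner nodes lie in $U$. Applying (1) twice shows $A\gtrsim2(1-o_x)$. Every node of $U$ reaches $r$ within $U$, so (1) also shows $A\gtrsim1-\mu$.

Passing to $z'$ therefore lowers the bracket in the objective by an amount
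$$\gtrsim A-(1-o_x)\gtrsim A/2\gtrsim(1-\mu)/2.$$
The last term of the objective rises by at most $K\Delta(1-\mu)$. Thus $c\cdot(z-z')\ge K\Delta(1-\mu)-1\ge K\Delta/4-1$, a contradiction. ∎

Filters compose as follows.

**Lemma 5 (detector).** *Given a set $T$ of nodes and an integer $1\le\Delta\le2m$, one can report pairs $(r,x)$, where $r\in T$ and $x$ dominates $r$, in total time $(w(J)+\Delta|T|)\,m^{o(1)}$. Whenever $x\ne s$ is the immediate dominator of $r\in T$ and $w(U(r,x))\le\Delta$, the pair has been reported.*

*Proof.* Halve $T$ recursively, and run a filter for each resulting set. The top filter has all non-source nodes as its domain. Every other filter takes the output of its parent. The output for $\{r\}$ is the domain of a watcher for $r$. Lemmas 4 and 3 give the required reports.

If $W_i$ is the total output weight on level $i$, then $W_i\le60\Delta|T|+W_{i-1}/2$. So each of the $O(\log m)$ levels has weight $O(w(J)+\Delta|T|)$.

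It remains to send changes only to the systems they affect. Each edge lists the systems that contain it. Each node $v$ has a dictionary of its variables $o_v$, indexed by system. On contraction we merge the smaller dictionary into the larger. This finds the systems that contain both variables and renames the others implicitly, with polylogarithmic amortised overhead. ∎

## 6 Maintaining Single-Entry Loops

Let $G$ have $m$ edges, and let $w(v)$ be the initial in-degree of $v$. For now, assume that deletions keep every node reachable. For each power of two $\Delta<2m$, put each non-source node $v$ into $T_\Delta$ independently with probability $\min(1,K_0w(v)\ln m/\Delta)$, for a large constant $K_0$. A set $C$ is *hit* if it meets $T_\Delta$ for the $\Delta$ with $w(C)\le\Delta<2w(C)$.

Each region is kept in a *store*. A store created for a region $R_0$ holds:

- a private copy $J$ of $H_{R_0}$;
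- a *centre* $\hat r\in R_0$, drawn with probability proportional to weight;
- a watcher for $\hat r$ with domain $R_0$;
- a detector for $T_\Delta\cap R_0$, for each $\Delta<2w(R_0)$.

From then on the store serves the region $R$ that contains its centre. The nodes of $R$ are *active*. We maintain that $J|R=H_R$, and that every inactive node of $J$ is reachable through inactive nodes. Domination among active nodes is then the same in $J$ and $H_R$.

An edge with head in $R$ is deleted in four steps.

1. Delete it from $J$. Let $H$ denote the resulting graph $J|R$.
2. While an active dominator $x$ of $\hat r$ has been reported, search from the current root without continuing beyond $x$. Deactivate the nodes found, including $x$, and make $x$ the root.
3. While a detector has reported a pair $(r,x)$ of active nodes, find $U(r,x)$ by backward search and contract it into $x$.
4. Create stores for the derived graphs of $H$ whose regions do not contain $\hat r$.

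Reports wait in a queue, and those about deactivated nodes or a contracted $r$ are dropped. The following lemma shows that the samples suffice.

**Lemma 6.** *Suppose that in each derived graph of $H$, with its root removed, every strongly connected component is hit. Then after step 3 the store holds the derived graph whose region contains $\hat r$.*

*Proof.* Ancestors and siblings refer to the dominator tree of $H$. After step 2, the root is the immediate dominator of $\hat r$, and the active nodes are those it dominates. Neither $\hat r$ nor a sibling of it has an active dominator, so these nodes are not contracted.

Step 3 has two invariants. First, the tail in $J$ of an edge with active head is the nearest uncontracted ancestor of its tail in $H$, counting that tail itself. Indeed, if $v\in U(r,x)$, the remaining ancestors of $v$ below $x$ reach $v$ avoiding $x$, so they are contracted with it. Second, each component in the hypothesis is contracted at once or not at all. Its nodes reach each other avoiding their common dominators, and these paths project to $J$.

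By the first invariant, it remains to show that no active node lies below $\hat r$ or a sibling of it. Suppose one does, and let $R'$ be a deepest set of siblings that contains an active node. Let $x$ be the nearest uncontracted proper ancestor of its members. The node $x$ is active. Among the active components of the derived graph on $R'$, let $C$ be first in topological order.

All proper descendants of $R'$ are contracted. By the first invariant, every edge entering $C$ in $J$ therefore has tail $x$. Choose $r\in C\cap T_\Delta$ with $w(C)\le\Delta<2w(C)$. Its immediate dominator $x'$ in $J$ lies in $C\cup\{x\}$, and $U(r,x')\subseteq C$. By Lemma 5 the active pair $(r,x')$ has been reported, so step 3 has not ended. ∎

We now obtain our result on graphs. Edges carry labels, and nodes that become unreachable are discarded with their edges.

**Theorem 3.** *Consider a flowgraph with $m$ edges and an adaptive sequence of edge deletions and node markings, in which marked nodes stay reachable. There is a randomised algorithm that, with high probability, takes total time $m^{1+o(1)}$ and ensures the following after each operation.*

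1. *It knows, for each node, the number of single-entry loops with that entry.*
2. *If a single-entry loop contains a marked node, its entry is marked. If in addition its entering edges share a label, that label is marked.*
3. *It has itself marked a node or label only if this occurs on every path from the source to a previously marked node.*

*Proof.* **Unreachable nodes.** We detect these by Fact 1 and keep them internally as *dead* nodes. If a deletion would make a non-empty set $Z$ unreachable, we instead delete the edges from $Z$ to the nodes that remain reachable. Edges into dead nodes are never deleted. Internally, all nodes thus stay reachable, and no edge leads from a dead node to a living one. Paths to living nodes, and single-entry loops containing them, are those of the true graph.

**Source components.** Each store keeps a second copy $J'$ of its initial graph, without the source. This copy receives the deletions of step 1 but no contractions. The *bag* of a node consists of it and all nodes contracted into it, directly or indirectly. When step 2 deactivates a node, its bag is deleted from $J'$.

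The nodes of $J'$ are partitioned into the bags of active nodes. Each bag is entered only at its active node, and is reachable from that node within the bag. The edges between bags are those of $H_R-\rho_R$. So the source components of $J'$, restricted to active nodes, are those of $H_R-\rho_R$.

We maintain the components of $J'$ by Fact 1. For each, we count its entering edges, and its marked and its dead active nodes. We also keep the multisets of original tails and of labels of the edges from $\rho_R$ to its active nodes. An edge starts to leave the root at most once per store. When a component breaks up, we recompute these data for all parts but the one of largest initial degree sum, and subtract. The overhead is polylogarithmic. Part 1 follows from Lemma 1, ignoring components with dead active nodes.

**Marks.** After each operation we apply two rules exhaustively. If a region contains a marked node, mark its root. If a source component contains a marked node and its entering edges share an original tail, mark that tail, and mark their label if they share one. Each application is triggered by a change in a maintained count. By Lemma 1 both rules satisfy part 3. A marked node in a single-entry loop causes a mark in the corresponding source component by the first rule, so the second rule gives part 2.

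**Adaptivity.** We list outputs in sorted order. They are then determined by the canonical decomposition and the requested marks. Fix the random choices of whoever selects the operations, and consider the run in which the decomposition is always correct. This run is independent of our samples and centres, and has $O(m^2)$ regions and components. By Chernoff and union bounds, with high probability all these components are hit, and every region $R$ satisfies $\Delta|T_\Delta\cap R|=O(w(R)\log m)$ for all $\Delta<2w(R)$. By Lemma 6 and induction, the actual run then coincides with it.

**Time.** By Lemmas 3 and 5, a store created for $R_0$ costs $w(R_0)\,m^{o(1)}$ over its life. The searches of steps 2 and 3 scan each of its edges $O(1)$ times.

Step 4 needs the derived graphs of $H/D$, where $D$ is the set active after step 2, and of $H|Z_v$, where $Z_v$ is the set just absorbed by an active node $v$. These graphs contain only edges whose heads leave the store's region. Their tails in $H$ are read from a union-find structure that is updated only after step 4. The work is charged to the new stores.

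Finally, given the history of which regions kept their stores, each centre is distributed within its region in proportion to weight. When the region of $v$ shrinks from weight $W$ to $W'$, the node $v$ therefore moves to a new store with conditional probability $1-W'/W\le\ln(W/W')$. These probabilities sum to at most $\ln m$. With high probability every node moves $O(\log m)$ times, so all stores together have weight $O(m\log m)$. ∎

A node or edge is a *strong articulation point* or *strong bridge* if its removal increases the number of strongly connected components.

**Corollary 1.** *The strong articulation points and strong bridges of a digraph with $m$ edges and no isolated nodes can be maintained under adaptive edge deletions in total time $m^{1+o(1)}$, with high probability.*

*Proof.* Maintain the components by Fact 1. In each, draw a source $s$ with probability proportional to initial degree. A node other than $s$ is a strong articulation point exactly if it dominates some node in the component or in its reverse [12]. Part 1 of Theorem 3 decides this. For $s$ itself, apply Fact 1 to the component without $s$.

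When a component breaks up, the part containing $s$ keeps these structures, with the other parts deleted from them. The other parts start afresh. As above, each node restarts $O(\log m)$ times. Strong bridges are handled by subdividing every edge. ∎

## 7 Propagating Live Loops in ASP

We use a variant of the support flowgraph of [7] in which bodies are edge labels. Let $\Pi$ be component-unary. The *tail* of a rule is its positive body atom in the component of its head, if there is one. Otherwise it is its first positive body atom in a fixed order, or $\top$ if there is none. The graph $G_{\mathbf A}$ has source $\top$. For each rule with a non-false body, it has an edge from the tail to the head, labelled with the body.

For a set $L$ within one component, a rule with head in $L$ has a positive body atom in $L$ exactly if its tail is in $L$. Hence
$$ES_{\mathbf A}(L)\text{ is the set of labels of the edges entering }L.\tag{2}$$

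**Theorem 4.** *For component-unary programs of size $m$, there is a randomised propagator that, with high probability, processes an adaptive branch in total time $m^{1+o(1)}$ and has the following properties.*

1. *Every literal it derives follows by UP, WFN, WFJ or WFD.*
2. *After each decision it finds a conflict or reaches a common fixpoint of UP, WFN, live BL, and live LD for atoms $p$ in the component of the loop. For unary programs, no restriction on $p$ is needed.*

*Proof.* Run UP and falsify the atoms unreachable in $G_{\mathbf A}$, until neither applies. The unreachable atoms form an unfounded set, so this is an application of WFN. If there is no conflict, pass the deleted edges to the algorithm of Theorem 3 and mark the new true atoms. Make the newly marked atoms and labels true, and repeat. UP takes linear time over a branch, so Fact 1 and Theorem 3 give the time bound.

We first check that the first phase reaches a fixpoint of WFN. Suppose an unfounded set has non-false atoms. Let $L$ consist of those in an earliest component that contains any, ordering components from bodies to heads. UP has falsified all bodies with a false positive atom, so $L$ is unfounded too. But $L$ is reachable, so an edge enters it. This contradicts (2).

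For part 1, suppose an atom $p$ is marked because it dominates a true atom. Let $U$ be the set of reachable atoms that $p$ dominates. A member of $ES_{\mathbf A}(U)$ labels an edge entering $U$. The tail of this edge is not false, hence reachable, and so equals $p$. WFD derives $\mathbf Tp$.

If a label $\beta$ is marked, let $U$ be the set of reachable atoms all of whose paths use that label. It contains a true atom, and in the same way $ES_{\mathbf A}(U)\subseteq\{\beta\}$. Equality holds at a fixpoint of WFN, so WFJ derives $\mathbf T\beta$.

For part 2, let $L$ be a live loop containing a true atom. It is reachable and strongly connected in $G_{\mathbf A}$. If $ES_{\mathbf A}(L)=\{\beta\}$, then by (2) its entering edges all have the label $\beta$. Their heads lie in one component, so they also share a tail. Theorem 3 marks $\beta$. Now let $p$ occur positively in every member of $ES_{\mathbf A}(L)$. If $p$ lies in the component of $L$, or the program is unary, then $p$ is the tail of every entering edge. Theorem 3 marks $p$. ∎

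**Example 3.** In Example 2, marking $d$ marks the root $a$, and then the label $\{not\ x\}$. This happens even if $e$ is true. The propagator never tests whether $d$ still lies on a live loop, which is the test that Theorem 2 shows to be expensive.

We close with reachability. Its usual encoding has the rules $reached(X)\leftarrow start(X)$ and $reached(X)\leftarrow reached(Y),edge(Y,X)$, with the $edge$ and $start$ atoms freely chosen. For a fixed set of reached nodes, backward inference gives domain consistency [7, Theorem 8]. Live loops suffice for this.

**Corollary 2.** *If the set of reached nodes is fixed, domain consistency on the edge and start atoms can be maintained along an adaptive branch in total time $m^{1+o(1)}$, with high probability.*

*Proof.* Order the atoms so that $reached(Y)$ is the tail of the second rule, and consider a conflict-free fixpoint. Making all unassigned edge and start atoms true gives a solution: UP excludes paths to unreached nodes, and WFN ensures paths to reached ones.

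Making one of these atoms false instead fails only if the edge $e$ of its rule lies on every path to its head, which is true. The nodes that reach this head without $e$ then form a single-entry loop, entered by $e$ alone. Its label is marked, and UP would have assigned the atom. ∎

## 8 Related Work

WFJ and BL are due to Gebser and Schaub [10]. Chen, Ji and Lin [4] compute the consequences of loops with at most one external support rule in polynomial time. WFD, LD, component-unary programs and the reduction to dominators come from Drescher and Walsh [7]. They suggest updating dominators incrementally, but prove no bound over a branch.

Georgiadis, Hansen, Italiano, Krinninger and Parotsidis [8] maintain the dominator tree, and the strongly connected components of $G-x$ for all $x$, under deletions in total time $O(mn\log n)$. To our knowledge, this was also the best bound for strong articulation points and strong bridges. Their algorithm is deterministic and answers more queries than ours. They also rule out total time $O((mn)^{1-\varepsilon})$ for dominator trees under the online matrix-vector conjecture. Theorem 1 is in the same spirit, but concerns only the forced literals. Theorem 3 shows that this barrier does not extend to counting the source components of all the graphs $G-x$.

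Several of our tools are borrowed. Lowering a barrier potential by toggling cuts is the method of van den Brand et al. [2], who use it for decremental flows and strong connectivity. Sampling nodes and recursively shrinking the graph for halves of the sample comes from static minimum cut algorithms of Chuzhoy, Mosenzon and Trabelsi [5] and Mosenzon [13]; see also Quanrud [14]. Penalising the size of the sink side appears in Cen et al. [3]. Derived graphs are used by Georgiadis and Tarjan [9], and the random centre argument is due to Roditty and Zwick [15]. What we add is a filter that survives deletions and contractions, and the observation that a flat decomposition determines all single-entry loops.

## 9 Conclusions

Over a branch, the cost of backward unfounded set inference is not monotone in its strength. Under the two stated conjectures, exact inference on live loops needs time $m^{3/2-o(1)}$ and exact WFJ needs $m^{2-o(1)}$, already on unary programs. On component-unary programs, a randomised propagator that includes live BL, and uses nothing beyond UP, WFN, WFJ and WFD, runs in time $m^{1+o(1)}$.

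The result is asymptotic, and we have not implemented it. The bound is amortised over one branch, so backtracking may repeat expensive steps. It remains open whether the algorithm can be made deterministic, and whether a combinatorial method can achieve polylogarithmic overhead, as is possible for reachability under deletions [1].
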